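# The matching bound for three-dimensional assignment problems with separated random point sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Three $n$-sets of points in the Euclidean plane are to be partitioned into $n$ triangles, each with one point from every set, so as to minimize the total perimeter. The optimal value OPT is at least the sum $L$ of the lengths of the three shortest bipartite matchings between the sets. We ask how large $\mathrm{OPT}-L$ is when the sets are sampled from separate regions. Our regions are three sufficiently small corner parallelograms of a triangle, carrying continuous positive densities. If the copulas of the three densities are the bivariate marginals of a continuous positive density on the cube, then with high probability $\mathrm{OPT}-L$ is $n^{-1/3}$ up to a polylogarithmic factor, although OPT is of order $n$. If they are not the marginals of any distribution on the cube, the difference is of order $n$. Both conclusions survive small uniform perturbations of the densities. We also show that deciding whether $\mathrm{OPT}=L$ is NP-hard, and that the difference is linear on the Type II instances of Crama and Spieksma.

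**Keywords:** Three-dimensional assignment; lower bounds; probabilistic analysis; Latin squares; copulas

## 1. Introduction

In the (axial) three-dimensional assignment problem, three disjoint $n$-sets $I,J,K$ must be partitioned at minimum cost into $n$ triples of $I\times J\times K$. In this paper the elements are points of the Euclidean plane, and a triple costs its perimeter. This is the Euclidean case of problem $T\Delta$ of Crama and Spieksma (1992). We denote its optimal value by OPT.

Their heuristic $H_{IJ}$ finds a shortest perfect matching of $I$ with $J$, and then assigns $K$ optimally to the resulting pairs. Their heuristic $H$ keeps the best of $H_{IJ}$, $H_{IK}$ and $H_{JK}$. Along the way, $H$ computes three shortest matchings. Let $L$ be the sum of their lengths. Then
$$L\le \mathrm{OPT}\le \tfrac43L. \tag{1}$$
The right-hand inequality follows by joining the two cheapest matchings at their common set (see also Bandelt, Crama and Spieksma, 1994).

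To make their experiments harder, Crama and Spieksma introduced instances of *Type II*, in which $I$, $J$ and $K$ are sampled from three different regions. How good is the bound $L$ on instances of this kind? Three shortest matchings have no reason to close up into triangles, so one might expect to lose a constant per triple, except for special distributions.

We show that, on three small corner parallelograms of a triangle, there is an open set of triples of densities for which the *total* loss tends to zero. It does so at the rate $n^{-1/3}$, up to a polylogarithmic factor. On these instances, three bipartite matchings give the optimal value in time $O(n^3)$ with vanishing additive error. The reason is that each matching only needs to respect a one-parameter family of lines. Closing up the three matchings then amounts to completing a Latin square.

Problem $T\Delta$ is NP-hard in the plane (Spieksma and Woeginger, 1996), for every norm (Ćustić, Klinz and Woeginger, 2015). Random Euclidean matching of two sets has been studied extensively; see Ajtai, Komlós and Tusnády (1984) and Barthe and Bordenave (2013). For two distinct regular planar distributions and squared distances, Xu (2026) determines the expected cost to within $o(1)$. For three sets, Frieze and Sorkin (2015) and Frieze, Pegden and Tkocz (2019) study non-geometric random costs. We know of no earlier improvement of (1) for separated random sets.

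Our criterion is the classical compatibility of three bivariate distributions (Joe, 1997). Gladkov, Kolesnikov and Zimin (2020) study it as the feasibility of a transportation problem with bivariate marginals, and they note its relation to Latin squares.

Section 2 shows how Latin squares enter the problem. Section 3 introduces the families of lines. The main result, Theorem 2, is stated in Section 4, where its lower bounds are proved. Its upper bound is proved in Section 5. Section 6 returns to the heuristic $H$ and to the original Type II instances.

## 2. Complexity of testing whether OPT = L

Call a tripartite graph *uniform* if every vertex has equally many neighbours in the two other classes. It is NP-complete to decide whether the edges of such a graph can be partitioned into triangles (Colbourn, 1984).

**Theorem 1.** *It is NP-hard to decide whether $\mathrm{OPT}=L$ for points with integer coordinates in the plane.*

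**Proof.** Take a uniform graph with classes $A,B,C$, each numbered from $1$ to at most $m$, and put $R=4m$. Create the following points:

- $(b,c)\in I$ for each edge $bc$;
- $(R-a-c,\,c)\in J$ for each edge $ca$;
- $(b,\,R-a-b)\in K$ for each edge $ab$.

The distance from $i\in I$ to $j\in J$ is at least $\langle j-i,(1,0)\rangle$, with equality exactly when the two edges share their vertex $c$. The same holds from $J$ to $K$ with the unit vector $(-1,1)/\sqrt2$ and the vertex $a$, and from $K$ to $I$ with the vector $(0,-1)$ and the vertex $b$.

The sum of these inner products over a perfect matching does not depend on the matching. By uniformity, each of the three pairs of sets has a matching with equality throughout. Hence a solution costs $L$ if and only if each of its triples is a triangle of the graph. □

For the complete tripartite graph with classes of size $m$, the optimal solutions of this instance are precisely the Latin squares of order $m$.

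## 3. Rulings

We now allow the lines to be non-parallel. A *ruling* is a family of segments $[p(u),q(u)]$, $0\le u\le1$, where $p(u)$ and $q(u)$ move in the same direction along two distinct parallel lines, as bi-Lipschitz functions of $u$. The segments fill a trapezoid. A point $x$ of the $u$th segment has *label* $\gamma(x)=u$, and $\gamma$ is Lipschitz. The *depth* of $x$ is its distance from the line carrying $p$.

The next lemma is a quantitative form of the familiar relation between transport rays and potentials (see Evans and Gangbo, 1999).

**Lemma 1.** *There is a function $U$ on the trapezoid whose slack $s(x,y)=|y-x|-U(y)+U(x)$ has the following properties, where $h=|\gamma(x)-\gamma(y)|$.*

*(a) $s(x,y)=\Omega(h^2)$ for all $x,y$.*

*(b) $s(x,y)=O(h)$ if $y$ is at least as deep as $x$.*

*(c) $s(x,y)=O(h^2)$ if $y$ is deeper than $x$ by at least a fixed positive amount.*

**Proof.** Let $e(u)$ be the unit vector from $p(u)$ towards $q(u)$. For $\gamma(x)=u$, put
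$$U(x)=\langle x-p(u),e(u)\rangle+\int_0^u\langle p'(v),e(v)\rangle\,dv .$$
Let $\gamma(x')=u'$. The vector $x'-p(u')$ is parallel to $e(u')$, and $1-\langle e(u),e(u')\rangle=O(|u-u'|^2)$. Therefore
$$U(x')-U(x)=\langle x'-x,e(u)\rangle+O(|x'-x|^2),$$
so $\nabla U=e\circ\gamma$. If $v$ is the unit vector from $x$ to $y$, it follows that
$$s(x,y)=\tfrac12\int_0^{|y-x|}|v-e(\gamma(x+tv))|^2\,dt .$$

Since $\gamma$ is Lipschitz and constant in the direction $e$, its derivative in the direction $v$ is $O(|v-e|)$. The Cauchy–Schwarz inequality gives (a).

Let $y'$ have the label of $x$ and the depth of $y$. Then $|y-y'|=O(h)$ and $s(x,y')=0$, which gives (b). Under the assumption of (c), we also get $|v-e(\gamma(x))|=O(h)$. All labels along $[x,y]$ lie between $\gamma(x)$ and $\gamma(y)$, so the integrand is $O(h^2)$. □

Suppose that we have three rulings, directed from $I$ to $J$, from $J$ to $K$ and from $K$ to $I$, with labels $\gamma$, $\alpha$ and $\beta$ respectively. The *mismatch* of a triple is
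$$\mu(i,j,k)=\max\{|\gamma(i)-\gamma(j)|,\ |\alpha(j)-\alpha(k)|,\ |\beta(k)-\beta(i)|\}.$$
The terms $U(y)-U(x)$ of the three rulings add up to the same number $L_0$ for every choice of three perfect matchings. Thus $L\ge L_0$, and every solution $F$ satisfies
$$\mathrm{cost}(F)-L_0=\Omega\Big(\sum_F\mu^2\Big). \tag{2}$$
When (c) applies to all three rulings, $\Omega$ can be replaced by $\Theta$.

## 4. Random instances

Fix a nondegenerate triangle and a number $R\ge4$. Let $a,b,c$ be barycentric coordinates, scaled so that $a+b+c=R$. The three corner parallelograms are
$$\Pi_I=\{0\le b,c\le1\},\qquad \Pi_J=\{0\le c,a\le1\},\qquad \Pi_K=\{0\le a,b\le1\}.$$
We sample $n$ points from each of them, all independently, using densities $g_I(b,c)$, $g_J(c,a)$ and $g_K(a,b)$ on the unit square. Clearly $\mathrm{OPT}=\Theta(n)$. We write *whp* for "with probability tending to 1 as $n\to\infty$", and we put $\ell=\log n$.

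The *copula* of a density on the square is the law obtained by applying to each coordinate its own distribution function. Three copulas are *compatible* if they are the $(b,c)$-, $(c,a)$- and $(a,b)$-marginals of a distribution on $[0,1]^3$. They are *strictly compatible* if this distribution can be given a continuous positive density.

For example, continuous copula densities $\kappa_I,\kappa_J,\kappa_K$ that exceed $2/3$ are strictly compatible, as the density $\kappa_I+\kappa_J+\kappa_K-2$ shows. This covers three uniform distributions, and any three product distributions. Copulas whose correlation coefficients add up to less than $-3/2$ are incompatible, since $a+b+c$ would have negative variance.

**Theorem 2.** *Let $f_I,f_J,f_K$ be continuous positive densities on the closed unit square. There is an $\eta>0$ such that the following holds for every fixed $R\ge1/\eta$ and all fixed densities $g_I,g_J,g_K$ within $\eta$ of $f_I,f_J,f_K$ in the supremum norm.*

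*(i) If the copulas of $f_I,f_J,f_K$ are strictly compatible, then whp*
$$\Omega(n^{-1/3})\le \mathrm{OPT}-L\le n^{-1/3}(\log n)^{O(1)} .$$

*(ii) If they are incompatible, then $\mathrm{OPT}-L=\Theta(n)$ whp.*

The theorem does not cover copulas that are compatible but not strictly so. We make no attempt to optimize the power of the logarithm. The proof of (i) shows that a good solution exists; we do not claim to find it in polynomial time.

We begin by constructing lines that cut equal masses from two parallelograms (compare Bárány, Hubard and Jerónimo, 2008). A quantity is called *small* if it tends to zero with $\eta$, uniformly over $R\ge1/\eta$ and over the densities considered.

**Lemma 2.** *For $\eta$ sufficiently small and any densities within $2\eta$ of $f_I,f_J,f_K$, there are three rulings to which Lemma 1(c) applies, with constants independent of these densities, such that the following holds. The label pairs $(\beta,\gamma)$ on $\Pi_I$, $(\gamma,\alpha)$ on $\Pi_J$ and $(\alpha,\beta)$ on $\Pi_K$ have uniform marginals. Their densities differ by a small amount, in the essential supremum norm, from the copula densities $\kappa_I,\kappa_J,\kappa_K$ of $f_I,f_J,f_K$.*

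**Proof.** We construct $\gamma$; the other labels are symmetric. Use the affine coordinates $z=(b-a)/R$ and $c$. We have $z\in[-1,-1+3/R]$ on $\Pi_I$ and $z\in[1-3/R,1]$ on $\Pi_J$.

For $p,q\in[0,1]$, consider the segment from $(z,c)=(-1,p)$ to $(1,q)$. Inside $\Pi_I$ its equation is
$$c=p+(q-p)\frac{2b+c}{2R},\qquad\text{that is,}\qquad c=p+\frac{(q-p)(2b+p)}{2R-q+p}. \tag{3}$$
Let $\Phi_I,\Phi_J$ be the distribution functions of $c$ under $f_I,f_J$. By (3) and the uniform continuity of $f_I$, the mass of $\Pi_I$ below the segment is $\Phi_I(p)+E_I(p,q)$, where $E_I$ has a small Lipschitz constant. Likewise, the mass of $\Pi_J$ below it is $\Phi_J(q)+E_J(p,q)$. Both error terms vanish at $(0,0)$ and $(1,1)$.

Extend $\Phi_I,\Phi_J$ to $\mathbb R$ with slope 1, and extend $E_I,E_J$ to $\mathbb R^2$ by projection onto the square. By the contraction principle, the equations
$$p=\Phi_I^{-1}(u-E_I(p,q)),\qquad q=\Phi_J^{-1}(u-E_J(p,q))$$
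have a unique solution $p(u),q(u)$, which is Lipschitz in $u$. The functions $\Phi_I(p(u))-u$ and $\Phi_J(q(u))-u$ then have small Lipschitz constants. Hence $p$ and $q$ increase in a bi-Lipschitz manner, and by uniqueness they run from 0 to 1. We obtain a ruling whose label is uniform on both parallelograms.

On $\Pi_I$, the first equation in (3) shows that $p(\gamma)-c$ is small and has a small Lipschitz constant in $(b,c)$. Since $\Phi_I$ is continuously differentiable, the same is true of $\gamma-\Phi_I(c)$. The analogous statement holds for $\beta$.

Thus, in the copula coordinates of $f_I$, the map to $(\beta,\gamma)$ is a small Lipschitz perturbation of the identity, and it preserves each side of the square. It is therefore a bi-Lipschitz bijection of the square, with Jacobian close to 1 almost everywhere. The assertion on densities follows from the continuity of $\kappa_I$. □

In the strictly compatible case, let $w_0$ be a continuous positive density with marginals $\kappa_I,\kappa_J,\kappa_K$. Let $\hat\kappa_I,\hat\kappa_J,\hat\kappa_K$ be the label densities of Lemma 2, and set
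$$w=w_0+(\hat\kappa_I-\kappa_I)+(\hat\kappa_J-\kappa_J)+(\hat\kappa_K-\kappa_K). \tag{4}$$
Each bracket integrates to zero in either of its variables. Hence $w$ has marginals $\hat\kappa_I,\hat\kappa_J,\hat\kappa_K$. For small $\eta$, it is bounded above and below by positive constants.

The rulings must follow the fluctuations of the sample, so we fit them to a histogram. Divide each parallelogram into an $r\times r$ grid of cells, where $r$ will be $\lfloor n^{1/3}\rfloor$ or $\lfloor n^{2/5}\rfloor$. Condition on the cell containing each point. On each cell, multiply the density $g$ by the ratio of the actual to the expected number of points, and call the result $\hat g$. Whp, the densities $\hat g$ are within $2\eta$ of the densities $f$. We use the rulings that Lemma 2 provides for them.

Conditionally, the points are still independent, and the laws of the points of $I$ add up to $n\hat g_I$. A line meets $O(r)$ cells, which hold $O(n/r)$ points. Apply Hoeffding's inequality for $u=0,1/n,\dots,1$ and use monotonicity. This gives, whp,
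$$|\{i\in I:\gamma(i)\le u\}|=nu+O(\ell\sqrt{n/r})\quad\text{for all }u, \tag{5}$$
and similarly for the other five combinations of a set and a label.

**Proof of the lower bounds in Theorem 2.** Take $r=\lfloor n^{2/5}\rfloor$. Match each pair of sets in the order of their common label. By (5), matched labels differ by $O(\ell/\sqrt{nr})$. Lemma 1(c) yields
$$L-L_0=O(\ell^2/r)=o(n^{-1/3}).$$

(i) Let $Z$ count the triples with mismatch at most $\delta=\delta_0n^{-2/3}$. The label densities are bounded, so $\mathbb EZ=O(n^3\delta^3)=O(\delta_0^3n)$. Disjoint triples are independent. Counting pairs of triples with three, two or one common points gives
$$\operatorname{Var}Z=O(n^3\delta^3+n^4\delta^5+n^5\delta^6)=O(n).$$
For a small constant $\delta_0$, we get $Z\le n/2$ whp. Then (2) gives $\mathrm{OPT}-L_0=\Omega(n\delta^2)=\Omega(n^{-1/3})$.

(ii) The compatible triples of distributions form a compact set for the Wasserstein distance $W_1$. The copulas of $f_I,f_J,f_K$ are at positive distance from this set. For small $\eta$, Lemma 2 and the law of large numbers show that whp the three empirical distributions of label pairs are also at distance $\Omega(1)$ from it.

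Given a solution, consider the empirical distribution of $(\alpha(j),\beta(i),\gamma(i))$ over its triples. Its bivariate marginals are compatible. Their distance from the empirical distributions of label pairs is at most a constant times the average mismatch. So the average mismatch is $\Omega(1)$, and (2) gives $\mathrm{OPT}-L_0=\Omega(n)$. □

## 5. Construction of a solution

Assume strict compatibility, and take $r=\lfloor n^{1/3}\rfloor$. Put
$$\varepsilon=\ell^{-20},\qquad \tau=\ell^{10^6},$$
and let $m_0$ be the largest power of two not exceeding $n^{2/3}/\tau$. We shall find a solution with
$$\sum\mu^2=O(n/m_0^2)=O(\tau^2n^{-1/3}). \tag{6}$$
By Lemma 1(c) and $L\ge L_0$, this completes the proof of Theorem 2.

For a power of two $m\le m_0$, cut the range of each label into $m$ equal intervals. The intervals for $\alpha,\beta,\gamma$ are the vertices of three classes $A,B,C$. From now on, the letters $a,b,c$ denote such vertices. Through its two labels, a point of $I$ becomes an arc $B\to C$, a point of $J$ an arc $C\to A$, and a point of $K$ an arc $A\to B$. We call this the digraph *at scale $m$*. A directed triangle in it is a triple with mismatch at most $1/m$.

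A *slot* is a pair of vertices from different classes. A *box* is a triple $(a,b,c)$, and it contains three slots. A digraph is *balanced* if every vertex has equal in-degree and out-degree; the common value is its *degree*.

At scale $m_0$ there are only $m_0^{3/2}$ arcs, up to a polylogarithmic factor. This is the density at which fractional triangle decompositions of random graphs appear (Tran, 2026). We do not need a decomposition at this scale, because a few triples may have a larger mismatch.

Instead, we set aside some triangles, cover almost all other arcs, and use the triangles set aside to absorb the rest at coarser and coarser scales. The plan follows the absorbing method (Rödl, Ruciński and Szemerédi, 2006). Exchanges at increasing cost levels also appear in Frieze and Sorkin (2015).

### 5.1. Two independent halves

List the points of each set cell by cell and row by row, ordering the points within a cell by their indices. Assign them alternately to two *halves*. Conditionally on the cells, the halves are independent. Each half has equally many points of $I$, $J$ and $K$.

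In each row, the cells lying entirely below a given line are consecutive. So the proof of (5) also applies to either half. It gives the count $nu/2+O(\ell n^{1/3})$.

Fix one half. A Poisson process of *share* $\theta$ has intensity $\theta(n/2)\hat g$ on each parallelogram. There are independent processes $G_1,\dots,G_5$, of shares
$$\theta_1=\tfrac34-3\varepsilon,\qquad \tfrac14,\qquad\varepsilon,\qquad\varepsilon,\qquad2\varepsilon,$$
such that whp the half contains $G_1\cup\dots\cup G_4$ and is contained in $G_1\cup\dots\cup G_5$. To construct them, extend the points of each cell to an infinite independent sequence, and cut off five consecutive blocks of Poisson lengths. Each cell holds $\Theta(n^{1/3})$ points, so the inclusions follow from Chernoff's bound.

Work at scale $m_0$, and let $w$ be the density (4). For a box $Q$ and a slot $e$, put
$$\lambda_Q=\frac n2\int_Qw=\Theta(n/m_0^3),\qquad \lambda_e=\sum_{Q\ni e}\lambda_Q=\Theta(n/m_0^2).$$
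A process $X$ of share $\theta$ has independent Poisson numbers $X(e)$ of arcs on the slots, with means $\theta\lambda_e$. Since $\lambda_e=n^{-1/3+o(1)}$, whp no slot carries more than 9 arcs.

Let $\Delta=n^2/m_0^3=\Theta(\tau^3)$. Take processes $X,Y$ of shares at most 1, either independent or equal, and fixed weights $\rho_Q\in[0,1]$. Write $e',e''$ for the other two slots of a box $Q\ni e$. Then whp, for every slot $e$,
$$\sum_{Q\ni e}\rho_QX(e')Y(e'')\quad\text{is within }O(\ell\sqrt\Delta)\text{ of its mean.} \tag{7}$$
Indeed, the terms are independent. Truncating the counts at 9 changes the mean by $o(1)$, and Bernstein's inequality applies to the truncated sum.

### 5.2. A Poisson family of triangles

The following coupling is in the spirit of Riordan (2022).

**Lemma 3.** *For some constant $0<\sigma<1/4$, one can randomly choose a family $T$ of arc-disjoint triangles in $G_2$ whose numbers on the boxes agree whp with independent Poisson variables of means $\sigma\lambda_Q$.*

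**Proof.** Call a vector $h$ of slot multiplicities *good* if its entries are at most 9, and every slot lies in at most $C_1\Delta$ boxes whose other two slots are occupied. For a suitable constant $C_1$, the vector of $G_2$ is good whp, by (7).

Run through a fixed list in which each box occurs $n$ times. If the three slots of the current box all have a remaining arc, then with probability
$$p=\frac1{2n(3C_1\Delta+1)}$$
declare a success and remove one arc from each of them. Let $\mathcal F$ be the record of successes and failures before some step, and let $Q$ be the box of that step.

Take a good initial vector $h$ consistent with $\mathcal F$. Obtain $h^+$ by adding one arc to each slot of $Q$. We compare the conditional probabilities of $h$ and $h^+$.

- The prior probability of $h^+$ is $\Omega((n/m_0^2)^3)$ times that of $h$.
- Each recorded success has the same probability under both vectors.
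- A recorded failure can become less likely, by a factor $1-p$, only if its box is $Q$, or shares a slot with $Q$ and has its other two slots occupied in $h$. At most $n(3C_1\Delta+1)$ steps are of this kind, so the combined factor is at least $1/2$.

The map $h\mapsto h^+$ is injective, and under $h^+$ all slots of $Q$ have a remaining arc. Therefore
$$\Pr(\text{success}\mid\mathcal F)\ge \Omega\big(p(n/m_0^2)^3\big)\Pr(\text{good}\mid\mathcal F)=\Omega(\lambda_Q/n)\Pr(\text{good}\mid\mathcal F).$$
By Doob's maximal inequality, whp $\Pr(\text{good}\mid\mathcal F)\ge1/2$ at all steps.

As long as this holds, use an independent coin to keep a success with the probability that makes the conditional chance of a kept success exactly $\sigma\lambda_Q/n$. If it ever fails, continue with fictitious successes of that probability. The resulting indicators are independent. Their sums over the $n$ occurrences of each box are binomial. Their joint law is within total variation distance $\sum_Q\lambda_Q^2/n=o(1)$ of the required Poisson law. □

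We identify the counts of $T$ with these Poisson variables. They are independent of $G_1$, of $G_3$ and of the other half. The arcs of $T$ between any two classes have the slot counts of a process of share $\sigma$.

### 5.3. Covering almost all arcs

We use two published results.

The first is Theorem 1.2 of Ehard, Glock and Joos (2020), with uniformity 3 and $\delta=1/2$. Let $d$ be large. Let a 3-uniform hypergraph have degrees at most $d$, codegrees at most $\sqrt d$, and at most $\exp(d^{1/810000})$ edges. Take at most that many nonnegative weight functions $\omega$ on its edge set $E$, each with $\omega(E)\ge d^{3/2}\max\omega$. Then some matching $M$ satisfies $\omega(M)=(1\pm d^{-1/900})\,\omega(E)/d$ for all of them.

The second is due to Haxell (2001). If the vertices of a graph of maximum degree $d\ge1$ are partitioned into classes of size at least $2d$, then some independent set meets every class.

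We combine them as in the "nibble with reserves" of Delcourt and Postle (2024). Let $W$ consist of $G_1$ and the arcs of $G_2$ not used by $T$.

**Lemma 4.** *Whp there is a family of arc-disjoint triangles in $W\cup G_3$ that covers $W$.*

**Proof.** Put $\theta_2=1/4-\sigma$. For a box $Q$ with slots $e,e',e''$, let
$$\rho_Q=\frac{\Delta_1\lambda_Q}{\lambda_e\lambda_{e'}\lambda_{e''}},$$
where $\Delta_1=\Theta(\Delta)$ is chosen so that all $\rho_Q\le1$. With these weights, the mean in (7) is $\Delta_1$ times the product of the two shares. Subtracting the estimate for $T$ from that for $G_2$, we may also use (7) when one factor counts $W\setminus G_1$, with share $\theta_2$, and the other counts $G_1$.

Form a random hypergraph $\mathcal H$ whose vertices are the arcs of $W$. Independently, retain each triangle on the box $Q$

- with probability $\rho_Q$, if exactly two of its arcs are in $G_1$;
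- with probability $\rho_Q(1-2\theta_2/\theta_1)$, if all three are in $G_1$.

We have $\theta_1^2(1-2\theta_2/\theta_1)+2\theta_1\theta_2=\theta_1^2$. So by (7) and Chernoff's bound, whp every degree of $\mathcal H$ is $\theta_1^2\Delta_1+O(\ell\sqrt\Delta)$. Codegrees are at most 9. Let $d$ be the maximum degree.

Call a triangle a *reserve* if it has one arc in $W$ and two in $G_3$. By (7), each arc of $W$ lies in $\Theta(\varepsilon^2\Delta)$ reserves, and each arc $x\in G_3$ lies in $d_x=\Theta(\varepsilon\Delta)$ reserves.

For an edge $f$ of $\mathcal H$, let $\omega_x(f)$ count the reserves containing $x$ and an arc of $f$. Then $\max\omega_x=O(1)$ and $\omega_x(E)=(1-O(\ell/\sqrt\Delta))\,d\,d_x$. The first cited result applies, because $d^{1/810000}\ge\ell^3$. It gives a matching $M$ such that every $x$ lies in only $O(\varepsilon\Delta^{899/900})$ reserves whose arc in $W$ is uncovered by $M$.

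Each uncovered arc thus has $\Theta(\varepsilon^2\Delta)$ reserves. Each of these shares an arc of $G_3$ with only $O(\varepsilon\Delta^{899/900})=o(\varepsilon^2\Delta)$ reserves of uncovered arcs. Haxell's theorem provides disjoint reserves for all uncovered arcs. □

Remove these triangles and those of $T$ from the half. The remainder $\Lambda$ satisfies
$$G_4\subseteq\Lambda\subseteq G_3\cup G_4\cup G_5 .$$
It has the same number $N_0=\Theta(\varepsilon n)$ of arcs of each of the three kinds.

We now balance $\Lambda$. In a given class, let $d_s$ be the total in-degree minus the total out-degree of the first $s$ vertices. Removing triangles does not change $d_s$, so $d_s=O(\ell n^{1/3})$ by Section 5.1. Also $d_{m_0}=0$.

For each $s$, move the heads of $|d_s|$ arcs of $G_4$ from vertex $s$ to vertex $s+1$ if $d_s>0$, and in the other direction if $d_s<0$. Every vertex is the head of $\Theta(\varepsilon\tau n^{1/3})$ arcs of $G_4$, so no arc needs to move twice. The points themselves stay where they are. From now on, a triangle at scale $m$ has mismatch at most $3/m$.

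Whp the balanced digraph $\Lambda$ has the following properties:

- All degrees are $\Theta(N_0/m_0)$, since out-degrees have not changed.
- All multiplicities are $O(1)$.
- Any two vertices are joined by $O(\varepsilon^2\Delta)=O(N_0^2/m_0^3)$ paths of two arcs.

For the last property, apply the proof of (7) to $G_3\cup G_4\cup G_5$, once for each of the nine ways of shifting the two heads by $0$ or $\pm1$.

### 5.4. Absorbing the remainder

**Lemma 5.** *Fix a balanced digraph $\Lambda$ with the three properties just listed, where $N_0=\Theta(\varepsilon n)$. Let $T$ be a family of triangles, disjoint from each other and from $\Lambda$, with independent Poisson counts of means $\sigma\lambda_Q$. Whp the arcs of $\Lambda$ and $T$ can be partitioned into triples with $\sum\mu^2=O(n/m_0^2)$.*

**Proof.** Put $t=n/\ell^2$. By thinning and splitting $T$, we obtain $\Theta(\ell^2)$ independent *layers*. At any scale $m$, a layer has independent Poisson numbers of triangles on the boxes, all with mean $t/m^3$. Triangles of $T$ that we never touch go into the solution as they are, and contribute $O(n/m_0^2)$.

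We maintain a balanced digraph of unassigned arcs, initially $\Lambda$. Suppose it has $N$ arcs of each kind, with $n^{1/3}\le N\le N_0$. We then view it at scale $m$, the largest power of two not exceeding $m_0\sqrt{N/N_0}$. Put
$$D=N/m,\qquad \Gamma=\lceil\ell^4(1+D^2/m)\rceil,\qquad \tau_1=\tau\sqrt\varepsilon .$$
Then $m=\Theta(n^{1/6}N^{1/2}/\tau_1)$, $D=\Omega(\tau_1)$ and $D/m=n^{-1/3+o(1)}$. Moreover,
$$\frac{tD}{\Gamma m^2}=\Omega\Big(\ell^{-4}\min\Big\{\frac{tN}{m^3},\frac tN\Big\}\Big)\ge\ell^3, \tag{8}$$
$$\frac{tD^3}{\Gamma^2m^3}=\Omega\Big(\ell^{-8}\min\Big\{\frac{tN^3}{m^6},\frac tN\Big\}\Big)\ge\ell^3. \tag{9}$$
Here we used $t/N=\Omega(\ell^{18})$, $tN/m^3=\Omega(\tau_1^3/\ell^2)$ and $tN^3/m^6=\Theta(\tau_1^6/\ell^2)$.

Call the digraph *ready at $C$* if its degrees are $\Theta(D)$, its multiplicities are $O(\ell)$, and at most $\Gamma'=O(\Gamma)$ paths $b\to c\to a$ have the same ends $b,a$. Readiness at $A$ or $B$ is defined cyclically. The initial digraph is ready at $C$.

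We use two operations, each of which consumes a new layer. Every probabilistic assertion about them fails with probability $n^{-\omega(1)}$, conditionally on the past.

*Renewal of a class.* Suppose that the digraph is ready at $C$. For each pair $(b,a)$, number the paths $b\to c\to a$. Each triangle of the layer on a box $(a,b,c')$ picks a uniform number in $\{1,\dots,\Gamma'\}$. It is allotted to the path from $b$ to $a$ with that number, if there is one. Thus the paths receive independent Poisson numbers of triangles, with mean $t/(\Gamma'm^2)$.

At each vertex $c$, join an incoming arc to an outgoing arc if their path has received a triangle. This is a binomial random bipartite graph with equal sides. By (8), its expected degree is $\Omega(\ell^3)$. The usual union bound over violations of Hall's condition shows that it has a perfect matching.

For each matched path $b\to c\to a$, take one of its triangles $a\to b\to c'\to a$. Put the triangle $b\to c\to a\to b$ into the solution, and leave $b\to c'\to a$ unassigned. The digraph remains balanced, $N$ is unchanged, and so are the degrees in $A$ and $B$.

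All these choices can be made without looking at the vertices $c'$. These $N$ vertices are therefore independent and uniform in $C$. This has three consequences.

- The degrees in $C$ lie in $[D/2,2D]$.
- Each multiplicity of new arcs is binomial with mean $O(D/m)=o(1)$, and hence is at most $\ell$.
- The number of paths $c\to a\to b$ with given ends is a sum of independent terms, one for each new arc from $C$ to $A$. The terms are $O(\ell)$ and the sum has mean $O(D^2/m)$. By Bernstein's inequality, it is at most $\Gamma$. The same holds for paths $a\to b\to c$.

In particular, the digraph is now ready at both other classes. Renew $C$, $A$ and $B$, in this order. Afterwards all degrees lie in $[D/2,2D]$ and all multiplicities are at most $\ell$. At most $\Gamma$ two-arc paths with given ends pass through $A$, and the same holds for $C$. These bounds do not depend on the constants with which we started.

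*Contraction.* Consider a path $c'\to a'\to b\to c\to a$ of four distinct arcs, together with a triangle of the layer on the box $(a,b,c')$. The seven arcs can be regrouped into the triangles
$$c'\to a'\to b\to c'\qquad\text{and}\qquad b\to c\to a\to b$$
and the single arc $c'\to a$. We put the two triangles into the solution and leave the arc unassigned. This preserves balance and lowers $N$ by one.

After the three renewals, at most $\Gamma^2$ such paths correspond to the same box. By (9), we can allot a layer as before, and thin it, so that the paths receive a triangle independently with probability exactly $p=10^{-3}D^{-3}$. Call these paths *marked*. Contract every marked path that shares no arc with another marked path.

There are at least $N(D/2)^2(D/2-1)\ge ND^3/10$ paths. Each shares an arc with at most $64D^3$ others. The expected number of contractions is therefore at least $10^{-5}N$.

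We check that the resulting digraph is again ready at $C$.

- A vertex is an inner vertex of at most $(2D)^4p=0.016D$ marked paths on average, and hence of at most $D/10$. So degrees stay between $0.4D$ and $2D$, and $N$ falls by at most $N/10$.
- The number of marked paths from $c'$ to $a$ has mean at most $(2D)^2\Gamma p=o(1)$. So multiplicities stay at most $2\ell$.
- Fix $b_0$ and $a$. The number of new paths $b_0\to c'\to a$ is at most the sum, over marked paths ending at $a$, of the multiplicity of the slot from $b_0$ to their first vertex. The terms are independent and at most $\ell$. The sum has mean at most $(2D)^3\Gamma p\le\Gamma$, so it is $O(\Gamma)$.

The scale for the new value of $N$ is $m$ or $m/2$. Merging pairs of vertices changes these bounds only by constant factors.

*Iteration.* A round consists of three renewals and one contraction step. Repeat rounds until $N\le2n^{1/3}$. Each round lowers $N$ by a constant factor in expectation. By Markov's inequality, whp we stop within $\ell^{3/2}$ rounds, so there are enough layers.

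At that point $N=\Theta(n^{1/3})$, and all degrees are $O(\tau_1)$. Whp one further layer has $\Theta(\tau_1^3/\ell^2)$ triangles on every box. Decompose the balanced digraph into directed cycles, whose lengths are multiples of 3. Contract paths on these cycles until only triangles remain. Each contraction on a box $(a,b,c')$ lowers the degree of $b$. Hence each box is used $O(\tau_1)$ times, and the layer suffices.

Every round, and also the final step, produces $O(N)$ triples of mismatch at most $3/m$. Since $N/m^2=O(N_0/m_0^2)$, their total squared mismatch is $O(\ell^{3/2}\varepsilon n/m_0^2)=O(n/m_0^2)$. □

**Proof of the upper bound in Theorem 2(i).** Carry out Sections 5.1–5.3 independently in the two halves. This gives remainders $\Lambda_1,\Lambda_2$ and families $T_1,T_2$. The remainder $\Lambda_1$ is independent of $T_2$, and $\Lambda_2$ is independent of $T_1$. Apply Lemma 5 to the pairs $(\Lambda_1,T_2)$ and $(\Lambda_2,T_1)$. Together with the triangles of Lemma 4, the resulting triples cover every point exactly once, and they satisfy (6). □

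## 6. The heuristic H and instances of Type II

In case (i) of Theorem 2, the three matchings computed by $H$ give almost exactly the optimal value. It does not follow that $H$ finds an almost optimal solution. Put $\psi(u)=2u-1$.

**Theorem 3.** *Draw $\xi_I,\xi_J,\xi_K$ independently and uniformly from $[0,1/4]$. Sample each set $X\in\{I,J,K\}$ as in Section 4, with density $1+\xi_X\psi(u)\psi(v)$. Let $R$ be fixed and sufficiently large. Then $\mathrm{OPT}-L\to0$ in probability. However, for every $\zeta>0$ there is a $\delta>0$ such that the solution of $H$ costs at least $\mathrm{OPT}+\delta n$ with probability at least $1-\zeta-o(1)$.*

**Proof.** The densities have uniform marginals and exceed $2/3$. So Theorem 2(i) applies, and by compactness one value of $R$ serves for all parameters.

Now use the rulings by parallel lines, whose labels are the coordinates $a,b,c$. Matching in the order of labels gives $L=L_0+o(n)$, and hence $\mathrm{OPT}=L_0+o(n)$.

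Let $y$ be the average of $\psi(a(j))\psi(b(i))$ over the pairs formed in the first phase of $H_{IJ}$. That phase does not see $K$, so $y$ is independent of $\xi_K$. The average of $\psi(a(k))\psi(b(k))$ over $K$ is $\xi_K/9+o(1)$. For any completion of the pairs to triples, these two averages differ by at most four times the average mismatch.

By (2), $H_{IJ}$ therefore exceeds OPT by at least $\Omega(n)(y-\xi_K/9)^2-o(n)$. Finally, $\Pr(|y-\xi_K/9|\le s)\le72s$ for all $s>0$. The same argument applies to $H_{IK}$ and $H_{JK}$, and a union bound finishes the proof. □

In the original Type II instances, the sets $I$, $J$ and $K$ are uniform in $[0,\frac13]\times[0,1]$, $[\frac13,1]\times[0,\frac12]$ and $[\frac13,1]\times[\frac12,1]$ respectively. These rectangles are not covered by Theorem 2, but rulings settle them too.

**Theorem 4.** *On instances of Type II, $\mathrm{OPT}-L=\Theta(n)$ whp.*

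**Proof.** For $J$ and $K$, use the ruling by vertical segments. For $I$ and $J$, use the segments from $(0,p(v))$ to $(1,v)$, with label $2v$, where
$$p(v)=\begin{cases}7v,&0\le v\le\frac1{10},\\[2pt] \frac15\Big(3+2v+3\sqrt{3v-4v^2-\frac14}\Big),&\frac1{10}\le v\le\frac14,\\[2pt] v+\frac34,&\frac14\le v\le\frac12.\end{cases}$$
This function is increasing and bi-Lipschitz. Each segment cuts equal fractions from the two rectangles:

- In the first range, both fractions below the segment equal $6v$.
- In the second, put $s=p(v)-v$. The fractions above the segment are $1-v-5s/6$ and $3(\frac12-v)^2/(2s)$, and these are equal.
- In the third, the parts above the segment are congruent triangles.

For $K$ and $I$, reflect this ruling in the horizontal line at height $\frac12$ and reverse its direction. Each label then has the same distribution on its two rectangles. Matching in the order of labels and using Lemma 1(b), we get $L=L_0+o(n)$ whp.

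Suppose that a triple of points of the closed rectangles has mismatch zero, and that $j=(\frac12,0)$. Then $i$ lies on the bottom side of its rectangle. The segments of the reflected ruling through that side have slope $\frac34$, so $k$ has abscissa at least $\frac23$. But $k$ lies vertically above $j$, a contradiction.

By compactness, every triple with $j$ in some fixed neighbourhood of $(\frac12,0)$ has mismatch $\Omega(1)$. Whp this neighbourhood contains $\Omega(n)$ points of $J$. Now (2) gives $\mathrm{OPT}-L_0=\Omega(n)$. □
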